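# On the Error Probability of Linear Programming Decoding of Balanced HDPC Codes: A Double-Logarithmic Law on the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic frame error probability of Linear Programming (LP) decoding over the Gaussian channel for length-$n$ parity-check matrices whose rows have weight close to $\delta n$ and are nearly uncorrelated in pairs. Let $m\to\infty$ be the number of rows, with $\ln m=n^{o(1)}$, and let $\mu$ be the expected number of hard-decision errors. The error probability is $Q((T-\mu)/\sqrt{2T})+o(1)$ for an explicit $T\sim\delta^{-1}\ln\ln m$. No matrix with $m$ rows of weight at least $\delta n$ has a better limiting curve. The law covers every parity-check matrix, with distinct nonzero rows, of a primitive BCH code that corrects $n^{o(1)}$ errors.

Under further uniformity assumptions on the columns, which random matrices and quadratic-residue circulants satisfy, we find the exact error-floor exponent and the dominant error events. For these matrices, the union, spanning-tree and cherry-tree bounds over the cone generators miss the waterfall by at least $(5-o(1))\log_{10}n$ dB. Finally, for regular expanding matrices without 4-cycles, with large row weight $w$ and polynomially related column weight, the threshold is at raw bit error probability $(1+o(1))\ln\ln w/w$.

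## I. Introduction

The Linear Programming (LP) decoder [2] fails when some vector of the fundamental cone [3] has nonpositive cost. Its error event is therefore a union of half-spaces, one for each generator of the cone [4]. For a High-Density Parity-Check (HDPC) code the generators are numerous and close together, and the union bound on the Additive White Gaussian Noise (AWGN) channel is very loose [5].

Gidon and Be'ery [1] tightened that bound with Hunter's spanning-tree inequality [6]. Their study of Golay and BCH codes leaves three questions.

- What is the LP error probability of an HDPC code, and how does it depend on the parity-check matrix?
- Which error events dominate it, given that the minimal-weight generators often do not?
- Can higher-order corrections, such as the cherry trees of [7], close the remaining gap?

The closest asymptotic results are one-sided. Vontobel and Koetter [8] proved that LP decoding of dense matrices fails at every fixed Signal-to-Noise Ratio (SNR). Let $\mu$ be the expected number of hard-decision errors in a block of length $n$. For rows of weight $\delta n$, their bound forces failure once $\mu$ exceeds about $(2/\delta)\ln n$, regardless of the number of rows. Zumbrägel, Skachek and Flanagan [9] bounded the minimum pseudo-weight by a constant, which is $9+o(1)$ for $\delta=1/2$.

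Redundant rows give large gains in simulations [10], [11], and their asymptotic effect on Low-Density Parity-Check (LDPC) codes was studied in [12]. Lower bounds on AWGN thresholds of LDPC codes appear in [13]. We know of no matching pair of bounds for an HDPC family.

We answer the three questions for long codes. Our main result concerns matrices with $m$ rows of weight close to $\delta n$ that are nearly uncorrelated in pairs. If $m\to\infty$ and $\ln m=n^{o(1)}$, then uniformly in the SNR
$$P_{LP}=Q\!\left(\frac{T-\mu}{\sqrt{2T}}\right)+o(1),\qquad T=(1+o(1))\,\frac{\ln\ln m}{\delta}.$$
The corresponding lower bound on $P_{LP}$ needs only the row weights. Every parity-check matrix of a primitive BCH code correcting $n^{o(1)}$ errors obeys the law, with $m$ its number of distinct nonzero rows. Thus the limiting waterfall of such a code does not depend on which checks are chosen, and the number of checks needed is doubly exponential in the number of errors tolerated.

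The reason is that slightly more than $\ln m$ of the least reliable positions already meet every row in a fraction close to $\delta$, so they support a cheap pseudocodeword. With slightly fewer than $\ln m$ such positions, each error has many rows that avoid all the others, and these rows certify correct decoding. Gaussian tails supply the second logarithm.

For $\delta=1/2$ and nearly uniform columns, we also determine the error-floor exponent. The minimum pseudo-weight tends to 8, yet for the first $9.54$ dB beyond the waterfall almost all failures involve only pseudocodewords of pseudo-weight $9+o(1)$. Under a quantitative form of the uniformity assumption, the third question has a negative answer, even for corrections of polynomially large order. The method also locates the threshold of regular expanding LDPC matrices of large degree without 4-cycles.

Sec. II fixes notation and the classes of matrices, and Sec. III gives criteria for failure and success. The waterfall is derived in Sec. IV and the error floor in Sec. V. Sec. VI treats improved union bounds. Sec. VII extends the law to lower densities and discusses its scope, and Sec. VIII concludes.

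## II. Preliminaries and Definitions

### A. LP Decoding

Let $H$ be a binary $m\times n$ matrix whose $j$-th row has support $\mathcal I_j$. The fundamental cone $\mathcal K$ consists of the vectors $\omega\in\mathbb R_+^n$, called pseudocodewords, with
$$\omega_i\le\sum_{v\in\mathcal I_j\setminus\{i\}}\omega_v\qquad\text{for all }j\text{ and all }i\in\mathcal I_j. \tag{1}$$
The pseudo-weight is $w_p(\omega)=\|\omega\|_1^2/\|\omega\|_2^2$. We write $\omega(S)=\sum_{v\in S}\omega_v$.

By symmetry [2] we assume that the all-zeros word is sent. After scaling, the received vector is $y=\mathbf 1+\sigma z$, where $z$ is standard Gaussian and $1/\sigma^2=2RE_b/N_0$ for code rate $R$. A nonzero $\omega\in\mathcal K$ is *violated* if $\langle\omega,y\rangle\le0$. The decoder fails exactly when some $\omega$ is violated [3], and $P_{LP}$ is the probability of this event. We ignore the null event that entries of $y$ coincide or vanish.

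With $Q$ the Gaussian tail function, put
$$p=Q(1/\sigma),\qquad \mu=np,\qquad \mathcal E=\{i:y_i<0\},\qquad D=\sum_{i\in\mathcal E}|y_i|.$$
Let $N(a)=nQ((1-a)/\sigma)$ be the expected number of entries below $a$. The abbreviation w.h.p. means "with probability tending to one".

Two facts will be used repeatedly. First, $P_{LP}$ is nondecreasing in $\sigma$, because the set of correctly decoded vectors is convex and contains $\mathbf 1$. Second, the permutation that sorts $y$ is uniform and independent of the sorted values $y_{(1)}<\dots<y_{(n)}$.

### B. Dense Parity-Check Matrices

**Definition 1.** $H$ is *$(\delta,\eta)$-balanced* if $\big||\mathcal I_j|-\delta n\big|\le\eta n$ for all $j$, and $\big||\mathcal I_j\cap\mathcal I_{j'}|-\delta^2n\big|\le\eta n$ for all $j\ne j'$. ∎

**Definition 2.** $H$ is *$(k,\eta)$-uniform* if, on any $k$ distinct columns, each pattern in $\{0,1\}^k$ is shown by a fraction of the rows that is within $\eta$ of $2^{-k}$. ∎

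**Example 3.**

(a) Consider the primitive narrow-sense $t$-error-correcting BCH code, with $t=o(\sqrt n)$. By the Carlitz–Uchiyama bound [15, Ch. 9], every nonzero dual codeword has weight within $(t-1)\sqrt{n+1}$ of $(n+1)/2$. The overlap of two words is determined by their weights and the weight of their sum. Hence *every* parity-check matrix with distinct nonzero rows is $(1/2,O(t/\sqrt n))$-balanced, and $\log_2(n+1)\le m<(n+1)^t$. The *full* matrix, consisting of all nonzero dual codewords, is also $(k,1/n)$-uniform for $k\le2t$, since any $2t$ columns are linearly independent.

(b) The Quadratic-Residue (QR) code of prime length $n\equiv\pm1\pmod 8$ has an $n\times n$ circulant parity-check matrix whose off-diagonal entry $(j,i)$ records the Legendre symbol $\chi(i-j)$ [15, Ch. 16]. The case $n=23$ is the Golay code. Weil's bound [16] gives $|\sum_x\chi((x-a_1)\cdots(x-a_k))|\le(k-1)\sqrt n$ for distinct $a_1,\dots,a_k$. So the circulant is $(1/2,O(n^{-1/2}))$-balanced, and $(k,O(n^{-1/2}))$-uniform for each fixed $k$.

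(c) By Hoeffding's inequality [17], a matrix of independent fair bits with $m=\Theta(n)$ rows w.h.p. has the properties in (b), with $\sqrt{\ln n/n}$ in place of $n^{-1/2}$. ∎

## III. Decoding Failure Characterization

This section gives a sufficient condition for failure, a sufficient condition for success, and two estimates needed to compare them. The first condition modifies the two-level pseudocodeword of [8], which is the case $S=\{1,\dots,n\}$.

**Lemma 4.** *Suppose that every row meets a set $S$ in at least $\ell\ge2$ positions. For any set $F$, the vector equal to $1$ on $F$, to $1/(\ell-1)$ on $S\setminus F$ and to $0$ elsewhere lies in $\mathcal K$. If also $y_v\le a$ on $S$, where $a\ge0$, then the decoder fails whenever $D>a|S|/(\ell-1)$.*

*Proof.* The right side of (1) contains at least $\ell-1$ positions of $S$, each of value at least $1/(\ell-1)$. The left side is at most 1. For $F=\mathcal E$ the cost is at most $-D+a|S|/(\ell-1)$. ∎

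The second condition is a dual witness in the sense of [14]. Given a set $U$, let $J(i)$ be the set of rows that contain $i$ and no other position of $U$. If $J(i)\neq\emptyset$, let $f_{iv}$ be the fraction of these rows that contain $v$. For $i\in U$, averaging (1) over $J(i)$ gives
$$\omega_i\le\sum_{v\notin U}f_{iv}\,\omega_v\qquad(\omega\in\mathcal K). \tag{2}$$

**Lemma 5.** *Let $U\supseteq\mathcal E$, with $J(i)\ne\emptyset$ for all $i\in\mathcal E$. If $y_v>\sum_{i\in\mathcal E}|y_i|f_{iv}$ for every $v\notin U$, then the decoder succeeds.*

*Proof.* By (2), every $\omega\in\mathcal K$ satisfies
$$\langle\omega,y\rangle\ge\sum_{v\in U\setminus\mathcal E}y_v\omega_v+\sum_{v\notin U}\Big(y_v-\sum_{i\in\mathcal E}|y_i|f_{iv}\Big)\omega_v.$$
This is positive unless $\omega$ vanishes outside $\mathcal E$. In that case (2) gives $\omega=0$. ∎

**Lemma 6.** *(i) Given $y_1<0$, the variable $|y_1|/\sigma^2$ is stochastically dominated by a unit exponential. For fixed $j$, its $j$-th moment is $j!\,(1+O(\sigma^2))$.*

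*(ii) Fix $c>0$, and let $\Lambda\to\infty$ with $\Lambda\le(1-c)\ln\nu$. Suppose that*
$$\ln(\nu p)=O(\ln\Lambda),\qquad \ln\big(\nu\Pr\{y_1<a\}\big)=\Lambda+O(\ln\Lambda).$$
*Then $1/\sigma^2=2\ln\nu+O(\ln\ln\nu)$ and*
$$\frac a{\sigma^2}=\frac{2\Lambda}{1+\sqrt{1-\Lambda/\ln\nu}}+O(\ln\Lambda).$$

*Proof.* (i) The conditional density is proportional to $e^{-u}e^{-\sigma^2u^2/2}$ on $u>0$. The second factor is decreasing and lies between $1-\sigma^2u^2/2$ and 1.

(ii) Put $x=1/\sigma$ and $x'=(1-a)/\sigma$. Since $\ln Q(u)=-u^2/2-\ln u+O(1)$ for $u\ge1$, both $x$ and $x'$ are $\Theta(\sqrt{\ln\nu})$, and
$$x^2=2\ln\nu+O(\ln\ln\nu),\qquad x^2-x'^2=2\Lambda+O(\ln\Lambda).$$
As $\ln\ln\nu/\ln\nu\le\ln\Lambda/\Lambda$, it follows that $(x'/x)^2=1-\Lambda/\ln\nu+O(\ln\Lambda/\Lambda)$. This quantity is bounded away from zero. Substituting into $a/\sigma^2=(x^2-x'^2)/(1+x'/x)$ proves the claim. ∎

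**Lemma 7.** *Fix $\delta\in(0,1)$. Let $H$ be $(\delta,\eta)$-balanced, with $\eta\ge n^{-1/2}$ and $k\eta\le1$. Fix a pattern of length $k$ with $h$ ones, and put $\pi=\delta^h(1-\delta)^{k-h}$. The number $Z$ of rows showing this pattern on a uniformly random $k$-tuple of distinct positions satisfies*
$$\mathbb E\Big(\frac Z{m\pi}-1\Big)^2=O\Big(k\eta+\frac1{m\pi}\Big).$$

*Proof.* Draw the positions one at a time. Removing at most $k\le\sqrt n$ positions changes any proportion by $O(\eta)$. Given the earlier draws, a fixed row therefore matches the next symbol with probability $\delta+O(\eta)$ if the symbol is 1, and $1-\delta+O(\eta)$ if it is 0. Two distinct rows both match it with probability $\delta^2+O(\eta)$ or $(1-\delta)^2+O(\eta)$, respectively. Hence
$$\mathbb EZ=m\pi(1+O(k\eta)),\qquad \mathbb EZ^2\le\mathbb EZ+m^2\pi^2(1+O(k\eta)).$$
Expanding the square completes the proof. ∎

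## IV. The Waterfall of LP Decoding

We now show that Lemmas 4 and 5 meet. The noise chooses the unreliable positions at random, so a condition on pairs of rows is enough.

**Theorem 8.** *Fix $\delta\in(0,1)$ and $c>0$. Let $n,m\to\infty$ with $\Lambda=\ln\ln m\le(1-c)\ln n$, and define*
$$T=\frac1\delta\cdot\frac{2\Lambda}{1+\sqrt{1-\Lambda/\ln n}}. \tag{3}$$
*The following statements hold uniformly in $\sigma>0$.*

*(i) If $H$ has at most $m$ rows, each of weight at least $(\delta-1/\Lambda)n$, then*
$$P_{LP}\ge Q\!\left(\frac{T-\mu}{\sqrt{2T}}\right)-o(1).$$

*(ii) If $H$ has $m$ rows and is $(\delta,\eta)$-balanced, where $\eta\ge n^{-1/2}$ and $\eta(\ln m)^{2+1/\delta}\to0$, then*
$$P_{LP}=Q\!\left(\frac{T-\mu}{\sqrt{2T}}\right)+o(1). \tag{4}$$

*Proof.* Write $\mu=T+\xi\sqrt{2T}$. Both $P_{LP}$ and $Q(-\xi)$ are nondecreasing in $\xi$, and the latter is a continuous distribution function. It therefore suffices to prove the statements for each fixed $\xi$.

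By Lemma 6(i), $D/\sigma^2$ is a sum of $n$ independent terms. Its mean is $\mu+O(\mu\sigma^2)=\mu+O(1)$, its variance is $(2+o(1))\mu$, and the third moments of the terms add up to $O(\mu)$. Lyapunov's central limit theorem gives
$$\Pr\{D/\sigma^2>T'\}\to Q(-\xi)\qquad\text{whenever }T'=T+O(\ln\Lambda). \tag{5}$$

(i) Let $K=\lceil\Lambda^2\ln m\rceil$, and let $S$ hold the positions of the $K$ smallest entries. This is a uniformly random $K$-set. By Hoeffding's inequality for sampling without replacement [17], a given row meets $S$ in fewer than $\ell=(\delta-2/\Lambda)K$ positions with probability at most $e^{-2K/\Lambda^2}\le m^{-2}$. So w.h.p. every row meets $S$ in at least $\ell$ positions.

Define $a$ by $N(a)=2K$. By Chebyshev's inequality, $y_{(K)}\le a$ w.h.p. Lemma 6(ii) with $\nu=n$ gives
$$\frac a{\sigma^2}\cdot\frac K{\ell-1}=\frac{\delta T+O(\ln\Lambda)}{\delta-O(1/\Lambda)}=T+O(\ln\Lambda).$$
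Lemma 4 and Eq. (5) prove (i).

(ii) Part (i) applies, so only the upper bound remains. Now let $K=\lfloor(\ln m)/\Lambda\rfloor$, and define $a>0$ by $N(a)=K/2$. Again $a/\sigma^2=\delta T+O(\ln\Lambda)$. Since $\ln N$ is concave and $N(0)=\mu\ge1$,
$$N(a/\delta)\le\mu\,\big(N(a)/\mu\big)^{1/\delta}\le K^{1/\delta}.$$
By the inequalities of Chebyshev and Markov, the sorted values w.h.p. satisfy
$$y_{(K)}\ge a,\qquad|\mathcal E|\le\Lambda^2,\qquad|\{v:y_v\le a/\delta\}|\le\Lambda K^{1/\delta}.$$
Condition on sorted values with these properties. Let $U\supseteq\mathcal E$ hold the positions of the $K$ smallest entries, and let $V=\{v\notin U:y_v\le a/\delta\}$. Any fixed tuple of ranks occupies a uniformly random tuple of positions.

Apply Lemma 7 to $|J(i)|$ for each $i\in\mathcal E$. Apply it also to the number of rows of $J(i)$ containing $v$, for each $i\in\mathcal E$ and $v\in V$. The values of $\pi$ are $\delta(1-\delta)^{K-1}$ and $\delta^2(1-\delta)^{K-1}$, and both exceed $m^{-1/2}$ for large $m$. There are $O(\Lambda^3K^{1/\delta})$ counts. By Chebyshev's inequality, all of them are within a factor $1\pm1/\Lambda$ of $m\pi$, except with probability
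$$O\big(\Lambda^5K^{1/\delta}(K\eta+m^{-1/2})\big)=o(1).$$
In that case every $J(i)$ with $i\in\mathcal E$ is nonempty, and $f_{iv}\le\delta(1+3/\Lambda)$ for $v\in V$.

Suppose in addition that $D<a/(\delta(1+3/\Lambda))$. For $v\in V$ we have $\sum_i|y_i|f_{iv}<a\le y_v$. For the other $v\notin U$ we have $\sum_i|y_i|f_{iv}\le D<a/\delta<y_v$. By Lemma 5 the decoder succeeds. Thus, outside an event of probability $o(1)$, failure requires $D/\sigma^2\ge T-O(\ln\Lambda)$. Eq. (5) completes the proof. ∎

**Example 9.** Take a BCH code as in Example 3(a), with $t\le n^{1/11}$. Then $\eta\ln^4m=O(t^5\ln^4n/\sqrt n)\to0$. So Eq. (4) holds with $\delta=1/2$ for every parity-check matrix with $m$ distinct nonzero rows. The table lists some resulting thresholds.

| Code and matrix | $T$, up to a factor $1+o(1)$ |
|---|---|
| Hamming or BCH with fixed $t$, no redundant rows | $2\ln\ln\ln n$ |
| BCH with $t\le n^{1/11}$, any $n^{\Theta(1)}$ distinct rows | $2\ln\ln n$ |
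| BCH with $t=n^{o(1)}$, full matrix | $2\ln(t\ln n)$ |
| QR circulant, or random matrix of fixed rate | $2\ln\ln n$ |

Consider a decoder that adds redundant parity-checks adaptively and returns the LP optimum, as in [10], [11]. It fails whenever LP decoding of the full matrix fails. If $t\le n^{1/11}$ and $t/\ln\ln n\to\infty$, the full BCH matrix has $T=o(t)$. At $\mu=t/2$, every such decoder therefore fails w.h.p., while hard-decision Berlekamp–Massey decoding succeeds w.h.p. ∎

## V. Locating the Dominant Error Events

The waterfall lies at $1/\sigma^2\sim2\ln n$. In this section we move beyond it by $20\log_{10}A$ dB, where $A>1$ is fixed. Define
$$\Gamma_k=\frac{(kA+2A-2)^2}{k}-k,\qquad\text{so that}\quad \Gamma_1=(3A-2)^2-1,\quad\Gamma_2=8A(A-1).$$
We have $\Gamma_{k+1}-\Gamma_k=(A-1)\big(A+1-\frac{4(A-1)}{k(k+1)}\big)$. Hence the unique minimizer is $k=1$ for $A<3$, and $k=2$ for $A>3$.

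**Theorem 10.** *Let $1/\sigma=A\sqrt{2\ln n}$. Let $\ln m=n^{o(1)}$, and let every row have weight at least $(1/2-o(1))n$. Then*
$$P_{LP}\ge n^{-\min(\Gamma_1,\Gamma_2)-o(1)}.$$
*If $H$ is also $(k,o(1))$-uniform for every fixed $k$, then:*

*(i) $P_{LP}=n^{-\min(\Gamma_1,\Gamma_2)+o(1)}$.*

*(ii) Given failure, w.h.p. $|\mathcal E|=1$ if $A<3$, and $|\mathcal E|=2$ if $A>3$.*

*(iii) If $A<3$, then given failure, w.h.p. every violated pseudocodeword has pseudo-weight $9+o(1)$.*

*(iv) The minimum pseudo-weight is $8+o(1)$.*

*Proof.* Put $a_0=1-1/A$. For fixed $a<1$ we have $N(a)=n^{1-A^2(1-a)^2+o(1)}$, and the exponent changes sign at $a_0$. Note that $\Gamma_k=A^2(k+2a_0)^2/k-k$. Let $\gamma>0$ be small and fixed.

For the lower bound take $a=a_0+\gamma$, $b=a/(1/2-3\gamma)$ and $K=\lceil\gamma^{-2}\ln(mn)\rceil=n^{o(1)}$. As in Theorem 8(i), with probability at least $1/2$ every row contains at least $(1/2-2\gamma)K$ of the positions of the $K$ smallest entries. This event is independent of the sorted values. On it, Lemma 4 gives failure if $y_{(K)}\le a$ and $y_{(k)}<-b/k$.

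The first of these conditions is false with probability $\exp(-n^{\Omega(1)})$. The second holds with probability $\Theta(N(-b/k)^k)=n^{k-A^2(k+b)^2/k+o(1)}$. Take $k=1,2$ and let $\gamma\to0$.

(i), (ii) Now take $a=a_0-\gamma$, $b=a/(1/2+\gamma)$ and $U=\{v:y_v<a\}$. For a large enough constant $k_0$,
$$\Pr\{|U|>k_0\}\le N(a)^{k_0}\le n^{-\Gamma_1-1}.$$
If $|U|\le k_0$, uniformity gives $J(i)\ne\emptyset$ and $f_{iv}\le1/2+\gamma$ for all $i\in U$ and $v\notin U$. By Lemma 5, failure then requires $D\ge b$. For $k\ge1$,
$$\Pr\{|\mathcal E|=k,\ D\ge b\}\le n^k\,Q\Big(\frac{k+b}{\sigma\sqrt k}\Big)\le n^{-\Gamma_k+O(\gamma)},$$
where the implied constant depends only on $A$. Summing over $k\le k_0$ and letting $\gamma\to0$ proves (i). For small $\gamma$, the terms whose $k$ does not minimize $\Gamma_k$ are $o(P_{LP})$. This proves (ii).

(iii) Fix a small $\theta>0$, and take $\gamma$ much smaller than $\theta$. Given failure, w.h.p. $\mathcal E=\{i\}$ with $y_i\le-b$. Both
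$$N(-2a_0-\theta)\le n^{-\Gamma_1-\Omega(\theta)}\quad\text{and}\quad N(-b)\,N(a_0-\theta)\le n^{-\Gamma_1+O(\gamma)-\Omega(\theta)}$$
are $o(P_{LP})$. So given failure, w.h.p. also $|y_i|\le2a_0+\theta$, and $y_v\ge a_0-\theta$ for all $v\ne i$.

A violated $\omega$ must have $\omega_i>0$. Scale it so that $\omega_i=1$, and put $\tau=\|\omega\|_1-1$. Violation gives $\tau\le2+O(\theta)$. Eq. (2) with $U=\{i,v\}$ gives $\tau-\omega_v\ge2-o(1)$ for every $v\ne i$. Hence $\tau=2+O(\theta)$ and $\max_{v\ne i}\omega_v=O(\theta)$, so $w_p(\omega)=9+O(\theta)$. Let $\theta\to0$.

(iv) Lemma 4 with $S=\{1,\dots,n\}$ and $|F|=2$ gives pseudo-weight $8+o(1)$. Conversely, fix $k$ and a nonzero $\omega\in\mathcal K$. Let $U$ hold the positions of its $k$ largest entries, and put $h=\omega(U)$ and $\tau=\|\omega\|_1-h$. By (2), the entries in $U$ are at most $(1/2+o(1))\tau$. The others are at most $h/k$. Therefore
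$$\|\omega\|_2^2\le\Big(\frac12+\frac1k+o(1)\Big)h\tau\le\Big(\frac12+\frac1k+o(1)\Big)\frac{\|\omega\|_1^2}4.$$
Let $k\to\infty$. ∎

All parts apply to QR circulants, to random matrices of fixed rate, and to full BCH matrices with $t\to\infty$ and $t=n^{o(1)}$. For these matrices and $1<A<3$, the minimal-weight generators take part in a vanishing fraction of the failures.

## VI. Limits of Improved LP Union Bounds

In this section we consider bounds that add up the generators' error events and correct each one by a few others.

**Definition 11.** Let $g_1,\dots,g_M$ be nonzero vectors generating $\mathcal K$, in any order, and let $E_l=\{x:\langle g_l,x\rangle\le0\}$. For each $l$ choose $\Pi_l\subseteq\{1,\dots,l-1\}$ with $|\Pi_l|\le q$. The associated *generator bound of order $q+1$* is
$$B=\sum_{l=1}^M\Pr\{y\in F_l\},\qquad F_l=E_l\setminus\bigcup_{l'\in\Pi_l}E_{l'}.$$
The ordering and the sets $\Pi_l$ may depend on $\sigma$. ∎

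If $g_l$ is the first violated generator then $y\in F_l$, so $B\ge P_{LP}$. The case $q=0$ is the union bound. The case $q=1$ contains Hunter's bound for every spanning tree, and $q=2$ contains the cherry-tree bounds [7]. The improved bound of [1] replaces the intersection probabilities in Hunter's bound by lower estimates, so it is at least as large as a bound with $q=1$.

**Theorem 12.** *Let $\ln m=n^{o(1)}$ and $\eta=n^{-1/2+o(1)}$. Let $H$ be $(3,\eta)$-uniform, with all row weights at least $(1/2-\eta)n$. Fix $\gamma\in(0,1/2)$. For large $n$, if $q\le n^{1/2-\gamma}$ and $1\le1/\sigma^2\le n^{1/2-\gamma}$, then every generator bound of order $q+1$ satisfies*
$$B\ge\exp\big(n^{1/2-\gamma}\big).$$

*Proof.* We plant a failure on a random set $S$, and show that each generator can account for only a tiny fraction of these sets. Normalize the generators by $\|g\|_1=1$, and write $g(v)$ for the $v$-th entry of $g$. Put $\varepsilon=n^{-1/2+\gamma/3}$ and $\rho=n^{-\gamma/3}$.

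Eq. (2) with $U=\{1,v\}$ reads $g(1)\le(1/2+O(\eta))(1-g(1)-g(v))$. Since $\eta=o(\varepsilon)$,
$$1-3g(1)\ge g(v)-o(\varepsilon)\qquad(v\ne1). \tag{6}$$

Let $S$ contain each of the positions $2,\dots,n$ independently with probability $\rho$. Call $S$ *good* if $|S|\le2\rho n$ and every row meets $S$ in at least $\ell$ positions, for some $\ell\geq2$ with $|S|/(\ell-1)\le2+\varepsilon/2$. Since $\sqrt{\ln(mn)/(\rho n)}=o(\varepsilon)$, Chernoff's bound shows that $S$ is good w.h.p. For a good $S$ define
$$x_S=\mathbf 1-(3-\varepsilon)\mathbf 1_{\{1\}}-\varepsilon\mathbf 1_S,\qquad Y=x_S+z/n.$$
With probability at least $1/2$ we have $\|z/n\|_\infty\le\varepsilon/20$. Assume this for the moment.

The vector $\omega$ of Lemma 4 with $F=\{1\}$ has $\|\omega\|_1\le4$ and
$$\langle\omega,x_S\rangle\le-2+\varepsilon+(1-\varepsilon)(2+\varepsilon/2)\le-\varepsilon/2.$$
Hence $\langle\omega,Y\rangle<0$, and $Y$ violates some generator. Every generator $g$ violated by $Y$ satisfies
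$$1-3g(1)+\varepsilon g(1)-\varepsilon g(S)=\langle g,x_S\rangle\le\varepsilon/20.$$
In particular $1-3g(1)\le21\varepsilon/20$, so $g(1)\ge1/3-\varepsilon$. Combining these inequalities with (6) gives
$$\max_{v\ne1}g(v)\le2\varepsilon,\qquad g(S)\ge1/4. \tag{7}$$
Let $\mathcal L(S)$ index the generators that satisfy (7). Considering the first generator violated by $Y$, we obtain
$$\sum_{l\in\mathcal L(S)}\Pr\{Y\in F_l\}\ge1/2. \tag{8}$$

Membership in $F_l$ depends only on the projection onto the span of at most $q+1$ generators. On a subspace of dimension $k$, the ratio of the densities of the projections of $Y$ and $y$ is at most
$$(\sigma n)^k\exp\!\Big(\frac{\|x_S-\mathbf 1\|_2^2}{2(\sigma^2-n^{-2})}\Big).$$
Here $\|x_S-\mathbf 1\|_2^2\le9+2\varepsilon^2\rho n=9+2n^{\gamma/3}$. So $\Pr\{Y\in F_l\}\le W\Pr\{y\in F_l\}$, where
$$W=n^{q+1}\exp\big((9+2n^{\gamma/3})/\sigma^2\big),\qquad\ln W=O(n^{1/2-2\gamma/3}).$$

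For a fixed generator with $\max_{v\ne1}g(v)\le2\varepsilon$, the variable $g(S)/(2\varepsilon)$ is a sum of independent terms in $[0,1]$, with mean at most $\rho/(2\varepsilon)$. Chernoff's bound gives $\Pr_S\{l\in\mathcal L(S)\}\le(4e\rho)^{1/(8\varepsilon)}$ for every $l$. Averaging (8) over $S$ now yields
$$\frac14\le W\,(4e\rho)^{1/(8\varepsilon)}\,B.$$
Thus $\ln B\ge\Omega(n^{1/2-\gamma/3}\ln n)-O(n^{1/2-2\gamma/3})$, which proves the claim. ∎

The theorem covers QR circulants, random matrices of fixed rate, and full BCH matrices with $2\le t=n^{o(1)}$. Their true error probability already tends to zero at $1/\sigma^2=2\ln n$, since $P_{LP}\le\mu$. A generator bound of any fixed order needs at least $(5-o(1))\log_{10}n$ dB more before it drops below 1.

## VII. Lower Densities and Discussion

For row weight $w$, the 0-neighborhood bound of [8] limits the raw error probability on the AWGN channel to $p\le(2+o(1))\ln w/w$. The criteria of Sec. III give the exact asymptotic value for the following matrices.

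**Theorem 13.** *Fix $\varepsilon\in(0,1)$ and $C\ge1$, and put $L=\ln\ln w$. The following statements hold as $w\to\infty$, uniformly in $n$.*

*(i) If all row weights are at least $w$ and $m\le nw^C$, then $P_{LP}\to1$ for $p\ge(1+\varepsilon)L/w$.*

*(ii) Let $H$ have row weight $w$, column weight $d\in[w^{1/C},w^C]$ and no 4-cycles. Assume that either (a) $d\ge\ln^2n$, or (b) every set $X$ of at most $n/w^3$ columns meets at least $5d|X|/6$ rows. Then $P_{LP}\to0$ for $p\le(1-\varepsilon)L/w$.*

*Under (b), the last conclusion also holds when $w$ is fixed and large enough, and $n\to\infty$.*

*Proof.* By monotonicity we take equality in the conditions on $p$. In both parts we choose $p'=\Pr\{y_1<a\}$ so that Lemma 6(ii), with $\nu=w$ and $\Lambda=L$, gives $a=(1+o(1))\sigma^2L$ and $1/\sigma^2\sim2\ln w$.

(i) Let $p'=L^2\ln w/w$, $S=\{v:y_v<a\}$ and $\ell=(1-\varepsilon/4)wp'$. A row is *bad* if it meets $S$ in fewer than $\ell$ positions. This has probability at most $w^{-\varepsilon^2L^2/32}$.

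Let $F$ consist of $\mathcal E$ and the first two positions of each bad row, and form the vector of Lemma 4. It satisfies (1) in a bad row, because two entries there attain the maximum 1. It satisfies (1) in the other rows as before. Its cost is at most $-D+a|S|/(\ell-1)+\Delta$, where $\Delta$ is the sum of $|y_v|$ over the added positions.

By Cauchy–Schwarz, $\mathbb E\Delta=O(mw^{-\varepsilon^2L^2/64})=o(n\sigma^2L/w)$. Since $np\ge L$, w.h.p. $D\sim np\sigma^2$ and $|S|\sim np'$. The cost is therefore w.h.p. at most
$$\frac{n\sigma^2L}w\Big(-(1+\varepsilon)+\frac1{1-\varepsilon/4}+o(1)\Big)<0.$$

(ii) Let $p'=\ln w/(Lw)$, $U=\{v:y_v<a\}$ and $\pi=(1-p')^{w-1}=d^{-o(1)}$. Put $d_0=(1-\varepsilon/4)d\pi$. The rows through a position $v$ are otherwise disjoint, so $|J(v)|$ is binomial with parameters $d$ and $\pi$.

For a row $j$ through $v$, set $X_{jv}=|y_i|$ if $(\mathcal I_j\setminus\{v\})\cap U=\{i\}$ with $i\in\mathcal E$, and $X_{jv}=0$ otherwise. For fixed $v$ these variables are independent. Each is nonzero with probability $\pi'=(w-1)p(1-p')^{w-2}=(1-\varepsilon+o(1))L\pi$. By Lemma 6(i),
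$$\mathbb Ee^{sX_{jv}/\sigma^2}\le e^{\pi's/(1-s)}\qquad(0<s<1).$$
Let $\lambda_v=\sum_jX_{jv}/d_0$. Since $(1+\varepsilon/4)d\pi'\sigma^2/d_0<a$ for large $w$, Chernoff's bound gives
$$\Pr\{|J(v)|<d_0\ \text{ or }\ \lambda_v\ge a\}\le\zeta,\qquad\zeta=\exp(-d^{1-o(1)}).$$
For $v\notin U$, the sum of $|y_i|f_{iv}$ over the errors $i$ with $|J(i)|\ge d_0$ is at most $\lambda_v$. Under (a) we have $n\zeta\to0$, and Lemma 5 finishes the proof.

Under (b), define $r_v=|y_v|\,\mathbb 1\{|J(v)|<d_0\}+\lambda_v\mathbb 1\{\lambda_v\ge a\}$. Applying (2) only to the errors with $|J(i)|\ge d_0$ gives
$$\langle\omega,y\rangle\ge-\langle\omega,r\rangle\qquad(\omega\in\mathcal K). \tag{9}$$

To bound the right side we adapt the block argument of [18]. Order the positions by decreasing $\omega_v$. Let $X$ consist of the first $k\le n/(2w^3)$ of them, and put $\phi(k)=\omega(X)$. Call the first position of a row its leader. By (b), each initial segment $X'$ of $X$ contains the leaders of at least $5d|X'|/6$ rows. By partial summation, the leaders' entries in the rows meeting $X$ add up to at least $5d\,\omega(X)/6$.

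Let $X^+$ be the set of the other positions in these rows, and let $c_v$ count those of the rows that contain $v$. Summing (1) at the leaders gives
$$\sum_{v\in X^+}c_v\omega_v\ge\tfrac23d\,\omega(X).$$
Split $X^+$, in order, into blocks of size $k$, the last possibly smaller. Applying (b) to the union of $X$ and one block shows that the $c_v$ in that block add up to at most $dk/3$. Each entry of a block is at most the average entry of the preceding block, with $X$ preceding the first. So the same sum is at most $d\,\omega(X\cup X^+)/3$.

As $|X\cup X^+|\le dwk$, we obtain $\phi(dwk)\ge2\phi(k)$, where $\phi(k)$ in general denotes the sum of the $\min(k,n)$ largest entries. Iterating, with $\beta=\ln2/\ln(dw)$, gives for all $k$
$$\phi(k)\le(2w^3k/n)^\beta\|\omega\|_1\le16\,(k/n)^\beta\|\omega\|_1.$$
If $\Phi(s)$ is the fraction of positions with $r_v>s$, it follows that
$$\langle\omega,r\rangle\le16\,I\,\|\omega\|_1,\qquad I=\int_0^\infty\Phi(s)^\beta\,ds. \tag{10}$$

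The variable $r_v$ depends only on the at most $dw$ entries in the rows through $v$, and is at most the sum of their absolute values. Hence $\mathbb E\Phi(s)\le G(s)=\min\big(\zeta,\ dw\Pr\{|y_1|>s/(dw)\}\big)$. By Jensen's inequality and the Gaussian tail,
$$\mathbb EI\le I_0=\int_0^\infty G(s)^\beta ds\le\zeta^{\beta/2}w^{O(1)}=o(1/w).$$
So $16I<1/w$ w.h.p. as $w\to\infty$. If instead $w$ is fixed and large, local dependence gives $\operatorname{Var}\Phi(s)=O(1/n)$. Then
$$\mathbb E(I-I_0)^+\le\int_0^\infty\min\big(G(s),\sqrt{\operatorname{Var}\Phi(s)}\big)^\beta ds\to0$$
as $n\to\infty$, and again $16I<1/w$ w.h.p.

By (9) and (10), the decoder then succeeds on $\frac1w\mathbf 1+(1-\frac1w)y$. This is a received vector with noise level $(1-1/w)\sigma$, whose raw error probability is $(1-o(1))p$. Running the argument with $\varepsilon/2$ in place of $\varepsilon$ completes the proof. ∎

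**Example 14.** The incidence matrices of the planes $PG(2,2^s)$ satisfy (a). For fixed large $d$ and $w$, consider the random $(d,w)$-regular ensemble. Exposing edges one at a time shows that a set of $k\le n/w^3$ columns violates (b) with probability at most $(12ewk/n)^{dk/6}\le(k/n)^{dk/12}$. The sum over all such sets tends to zero with $n$. The probability of having no double edges or 4-cycles stays bounded away from zero [19], so (b) also holds w.h.p. after conditioning on that event. At any fixed design rate in $(0,1)$, the conditioned ensemble therefore has its LP threshold at $p=(1+o(1))\ln\ln w/w$ as $w\to\infty$. ∎

All these results are asymptotic, and the error terms in Theorem 8 decay slowly. Eq. (4) is not offered as a numerical approximation at the lengths simulated in [1]. The independence of the representation is proved for the limiting waterfall only, since the exact floor exponent requires uniform columns.

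## VIII. Conclusions

For balanced HDPC matrices with $m\to\infty$ and $\ln m=n^{o(1)}$, LP decoding on the AWGN channel has a Gaussian waterfall centered at about $\delta^{-1}\ln\ln m$ hard-decision errors. No matrix with the same number of rows and the same minimum row weight has a better limiting curve. For BCH codes in the stated range, that curve depends on the matrix only through its number of distinct nonzero rows.

For $\delta=1/2$ and nearly uniform columns, the error floor is caused by one or two hard-decision errors together with many weakly reliable positions. With quantitative uniformity, generator bounds of any fixed order miss the waterfall by an unbounded number of decibels. The floor exponent of matrices whose columns are not uniform, such as the systematic Hamming matrix, remains open.
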